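# Similarity Join Size Estimation in Almost-Linear Time for Joins of Sublinear Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of estimating the number $J$ of pairs with cosine similarity at least $\tau$ among $n$ vectors. The algorithm LSH-SS of Lee, Ng and Shim uses $O(n)$ comparisons. Its $1\pm\epsilon$ guarantee applies only when $J=\Omega(n\log n)$.

We obtain this guarantee for polynomially smaller joins. Fix an auxiliary threshold $0\le\sigma<\tau^2$, and let $J_\sigma$ be the join size at $\sigma$. Our first algorithm returns $(1\pm\epsilon)J$ with high probability on every input. For explicit exponents $\rho$ and $\nu$, it takes time about $n+n^{1+\rho}/J$ whenever $J_\sigma\le n^\nu$, index construction included. The best hashing-based search combined with subsampling divides its cost only by $J^c$ for some $c<1$. When $\rho\le\nu$, a second algorithm takes time about $\max\{n^{1+\rho}/J,\ (n^2/J)^{1/(2-\rho)}\}$ on every input. It returns a value between $(1-\epsilon)J$ and $(1+\epsilon)J_\sigma$, and it returns $(1\pm\epsilon)J$ under a growth condition on $J_\sigma/J$. The proofs use Gaussian hypercontractivity to control the dependence between collisions of different pairs.

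## 1. INTRODUCTION

A similarity join reports the pairs of objects that resemble each other, and a query optimizer wants to know the size of this output before computing it. We consider objects represented by unit vectors, so that the cosine similarity of $u$ and $v$ is $u\cdot v$.

DEFINITION 1 (THE VSJ PROBLEM [15]). *Let $V$ be a collection of $n$ unit vectors in $\mathbb R^d$, with repetitions allowed. Let $J_s$ be the number of unordered pairs of members of $V$ with similarity at least $s$. Given $\tau\in(0,1)$, estimate $J=J_\tau$. The pairs counted by $J$ are called true pairs.*

The problem is hard when $J$ is small. Lee, Ng and Shim [15] proposed LSH-SS, which samples separately from the pairs that collide in a Locality Sensitive Hashing (LSH) table and from those that do not. Let $\alpha$ and $\beta$ be the fractions of true pairs in these two strata. With $O(n)$ samples, and assuming $\alpha\ge\log n/n$, they state two guarantees. If $\beta<1/n$, the error is at most $(1+\epsilon)J$ (their Theorem 1). As they point out, this says nothing about underestimation. If $\beta\ge\log n/n$, the error is at most $\epsilon J$ (their Theorem 3). These hypotheses force $J=\Omega(n\log n)$.

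We show that an almost-linear budget gives error $\epsilon J$ far below $J=n$. Throughout the paper, $\sigma$ is a fixed number with $0\le\sigma<\tau^2$, and

$$\rho=\frac{1-\tau}{1+\tau}\cdot\frac{1+\tau^2}{1+\tau^2-2\sigma},\qquad \nu=\Big(\frac{\tau^2-\sigma}{1-\tau^2\sigma}\Big)^2. \tag{1}$$

In informal time bounds we omit a factor $dn^\delta$, where $\delta>0$ is arbitrarily small. Our contributions are as follows.

- We give an estimator that has relative error $\epsilon$ on every input, with no hypothesis on $\alpha$ or $\beta$. Its expected time is $(1+n^\rho/J)(n+n^{1-\nu}J_\sigma)$ (Theorem 1). For example, at $\tau=0.9$ the time is almost linear if $J\ge n^{0.118}$ and $J_{0.5}\le n^{0.27}$.
- For $\rho\le\nu$, we remove $J_\sigma$ from the running time and obtain sublinear time above $J=n^\rho$ (Theorem 2). The estimate may count pairs with similarity between $\sigma$ and $\tau$, but only when a stated growth condition on $J_\sigma/J$ fails.
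- We prove the structural fact behind both results. If collisions are credited to connected components of a similarity graph, then about $1+1/(pJ)$ hash tables suffice on every input, where $p$ is the collision probability at similarity $\tau$. The usual analysis needs $1/p$ tables.

Section 3 compares these bounds with those given by existing techniques. Sections 4 and 5 describe the index and the algorithms. Proofs are in Appendix A.

## 2. RELATED WORK

Wu, Charikar and Natchu [22] estimate the number of neighbors of a query by importance sampling from LSH tables. Their worst-case bound uses $O(1/(\epsilon^2p))$ tables, because it allows collisions to be fully correlated. Kalavas and Psarros [14] give space-efficient structures for approximate range counting. Rafiei and Deng [19] study join size estimation in streams.

Backurs et al. [4] and Shah, Silwal and Xu [20] estimate the sum of a positive semidefinite kernel matrix in sublinear time. That sum includes the diagonal and is at least $n$. A threshold matrix need not be positive semidefinite, and $J$ may be much smaller than $n$. Our Lemma 1 is a relative of the observation in [4] that a heavy row forces a large sum.

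Dell and Lapinskas [9] reduce approximate counting to detection, and Censor-Hillel, Even and Vassilevska Williams [7] give an output-sensitive reduction. For detecting close pairs, the optimal hashing exponent is due to Andoni and Razenshteyn [3]. Algebraic methods [1] are faster when the two distance thresholds are close. We do not use them.

We borrow several tools. Spherical filters and their product construction come from [5, 8, 2]. Exploring the network around a sampled unit and weighting it by an inverse probability is Thompson's adaptive cluster sampling [21]. Noise operators and small-set expansion are standard in lower bounds for hashing [16, 18, 2]. Here they prove an upper bound.

## 3. BASELINE METHODS

### 3.1 Random Sampling

Uniform sampling of pairs needs $\Theta(n^2/J)$ comparisons for constant relative error. A linear budget therefore reaches $J\approx n$.

### 3.2 Subsampling with Near Neighbor Search

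Let $\rho_1=(1-\tau)/(1-\sigma)$. The structure of [3] separates similarity $\tau$ from similarity $\sigma$ among $m$ vectors in total time $m^{2/(2-\rho_1)}$. When the true pairs are disjoint, a random subset needs about $n/\sqrt J$ vectors before it contains one of them. So even when subsampling works as well as possible, this approach costs

$$(n^2/J)^{1/(2-\rho_1)}, \tag{2}$$

and a linear budget reaches $J\approx n^{\rho_1}$. This is the strongest hashing-based benchmark that we know.

Our exponent is always smaller. Put $y=(1-\tau^2)/(1-\sigma)\in(0,1)$. Then

$$\rho=\frac{y}{2-y}\cdot\frac{1+\tau^2}{(1+\tau)^2}=\rho_1\cdot\frac{1+\tau^2}{(1+\tau)(2-y)}<\rho_1, \tag{3}$$

and $\rho/\rho_1\to1/2$ as $\tau\to1$. Table 1 gives some values.

| $\tau$ | $\sigma$ | random sampling, LSH-SS | benchmark: $\rho_1$ | this paper: $\rho$ | $\nu$ |
|---|---|---|---|---|---|
| 0.9 | 0.5 | 1 | 0.200 | 0.118 | 0.271 |
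| 0.8 | 0.2 | 1 | 0.250 | 0.147 | 0.255 |
| 0.7 | 0.05 | 1 | 0.316 | 0.189 | 0.203 |

**Table 1: Exponent of the smallest join size reached in almost-linear time, and the exponent $\nu$**

Since $1-\sigma\le1-\tau^2\sigma\le(1-\sigma)(1+y)$, we also have

$$\Big(\frac{1-y}{1+y}\Big)^2\le\nu\le(1-y)^2,\qquad\text{and so}\qquad \rho\le\frac y{2-y}\le1-\nu. \tag{4}$$

The condition $\rho\le\nu$ holds, for instance, whenever $1-\sigma\ge5(1-\tau)$. In that case $y\le2/5$ and $\tau\ge4/5$, so $\rho\le41/324<9/49\le\nu$.

## 4. A FILTER INDEX FOR THE VSJ PROBLEM

We work in the real RAM with random access to the vectors and unit-cost Gaussian sampling. Fix a small constant $0<\eta\le(\tau^2-\sigma)/2$. We write $A\lesssim B$ if $A\le n^{c\eta}B$ for all large $n$, where $c$ depends only on $\tau$ and $\sigma$. How large $n$ must be may depend on $\eta$ and $\epsilon$. All $o(1)$ terms are uniform in $V$ and $d$. The index and the procedure *Estimate* of Section 5 require only $|V|\le n$.

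### 4.1 Preliminary: Links and Near Neighbor Search

Let $\lambda=\tau^2-\eta>\sigma$.

DEFINITION 2. *A link is a pair with similarity at least $\lambda$. A component is a connected component of the graph of links on $V$. For $S\subseteq V$, $e(S)$ denotes the number of true pairs in $S$.*

Every true pair is a link, so $J=\sum_Ce(C)$, summed over components. Let $\deg_\sigma(v)$ be the number of other members of $V$ with similarity at least $\sigma$ to $v$.

We use two published structures for a set of $m$ unit vectors. If a query has similarity at least $\lambda$ to some member, each of them returns, with constant probability, a member with similarity at least $\sigma$.

- **Structure A** [3, Theorem 1.1] has construction time $dm^{1+\rho'+o(1)}$ and query time $dm^{\rho'+o(1)}$, where $\rho'=(1-\lambda)/(1+\lambda-2\sigma)$. This is $1/(2c^2-1)$ with $c^2=(1-\sigma)/(1-\lambda)$.
- **Structure B** [8] is the fast-update end of Christiani's trade-off on the sphere. It has insertion time $dm^{o(1)}$ and query time $dm^{\rho_q+o(1)}$, where $\rho_q=(1-\lambda^2)(1-\sigma^2)/(1-\lambda\sigma)^2=1-\nu+O(\eta)$.

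Either one can list all links between a query $v\in V$ and a set $P\subseteq V$. Put $P$ at the leaves of a balanced binary tree, and store $O(\log n)$ independent structures at each node. Descend from a node only when one of its structures returns a vector whose similarity to $v$ is verified to be at least $\sigma$. Such a node contains $v$ or one of its $\deg_\sigma(v)$ neighbors. Up to $\lesssim$, the construction time is thus unchanged and the query time is multiplied by $1+\deg_\sigma(v)$. With probability $1-n^{-10}$, the answers are correct for all $v\in V$ simultaneously.

### 4.2 Product Tables

Let

$$a=\frac{1+\tau^2}{1+\tau^2-2\sigma},\qquad t=\sqrt{2a\ln n},\qquad S(g)=\{v\in V: g\cdot v\ge t\}.$$

For a standard Gaussian vector $g$ we have $\Pr[v\in S(g)]\le n^{-a}$. If $u\cdot v\ge s\ge0$, the independent events $g\cdot(u+v)\ge2t+1$ and $|g\cdot(u-v)|\le1$ show that $\Pr[u,v\in S(g)]\ge n^{-2a/(1+s)-o(1)}$. Since $2a/(1+\tau)=a+\rho$ and $2a/(1+\tau^2)\le a+2\rho$,

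$$\Pr[u,v\in S(g)]\gtrsim\begin{cases}n^{-a-\rho}&\text{for a true pair,}\\ n^{-a-2\rho}&\text{for a link.}\end{cases} \tag{5}$$

Let $k=\lceil1/\eta\rceil$ and $B=\lceil n^{a/k}\rceil$. A *table* is generated by $k$ lists of $B$ independent standard Gaussian vectors $g_{j,1},\dots,g_{j,B}$. Each $i\in[B]^k$ has a filter and a bucket:

$$g_i=k^{-1/2}\sum_{j=1}^kg_{j,i_j},\qquad S_i=\{v\in S(g_i):\ g_{j,i_j}\cdot v\ge(1-\eta)t/\sqrt k\text{ for all }j\}.$$

Only nonempty buckets are stored. To insert $v$, compute its $kB\lesssim1$ inner products, enumerate the tuples that pass all $k$ tests, and check $g_i\cdot v\ge t$ for each. The expected number of tuples is at most $B^kn^{-a(1-\eta)^2}\lesssim1$. So an insertion takes expected time $\lesssim d$.

Conditioned on $g_i$, the variable $g_{j,i_j}\cdot v$ is normal with mean $(g_i\cdot v)/\sqrt k$ and variance below 1. Hence, for $v\in S(g_i)$,

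$$\Pr[v\notin S_i\mid g_i]\le ke^{-\eta^2t^2/(2k)}=o(1). \tag{6}$$

## 5. COMPONENT SAMPLING USING FILTERS

By (5) and (6), a table contains $\gtrsim Jn^{-\rho}$ collisions of true pairs in expectation. This suggests that one table should be enough once $J\ge n^\rho$. Counting those collisions, however, does not work.

EXAMPLE 1. *Let the true pairs form a star whose center has similarity $\tau$ to each of $n^\rho$ leaves, and let the leaves have mutual similarity just below $\tau$. The leaves tend to join the center's bucket together. The expected number of true collisions comes from rare tables, and a typical table has none. On the other hand, the leaves often collide with each other, and following links from such a collision leads to the center.*

### 5.1 The Algorithm

We say that $g$ *hits* a component $C$ if $S(g)\cap C$ contains a link. Let $\pi_C$ be the probability that a standard Gaussian vector hits $C$. The procedure below receives a guess $M\ge1$ for the join size. The constant $c_0$ is sufficiently large and depends only on $\tau$ and $\sigma$.

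**Algorithm 1** *Estimate*$(V,n,M)$

1. Build $L=\lceil n^{c_0\eta}(1+n^\rho/M)\rceil$ independent tables on $V$.
2. List the links inside every bucket, using Structure A.
3. Build Structure B on $V$. Use it to explore, by breadth-first search, every component in which a link was found. Query each vector at most once.
4. For each explored component $C$, compute $e(C)$ and the number $h_C$ of buckets that contain a link of $C$.
5. For each explored $C$ with $e(C)\ge1$, build $O(\log n)$ groups of $\lceil n^{\rho+c_0\eta}\rceil$ fresh tables on $C$ alone. In each group, compute the fraction of all buckets, empty ones included, that contain a link. Let $\hat\pi_C$ be the median of these fractions.
6. Return $X=\dfrac1{LB^k}\sum_C h_C\,e(C)/\hat\pi_C$, summed over the components of Step 5 with $\hat\pi_C>0$.

The algorithm of Theorem 1 calls *Estimate* with $M=n^2,n^2/2,\dots$ until the answer is comparable to $M$. The algorithm of Theorem 2 does the same on random subsets of $V$, and abandons any call that finds too many links or runs too long. Neither is given $J$ or $J_\sigma$.

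### 5.2 Analysis

Two properties drive the analysis. First, every component is hit as often as its number of true pairs suggests, whatever its shape (Lemma 4). Second, different components are not hit together often enough to spoil concentration (Lemma 5). Both follow by perturbing a filter slightly and applying hypercontractivity to a function of its bucket.

In running times, $J$ stands for $\max\{J,1\}$.

#### 5.2.1 *Guarantees at the exact threshold*

The first theorem gives two-sided relative error on every input. Its proof is in Appendix A.3.

THEOREM 1. *Fix $\tau\in(0,1)$, $0\le\sigma<\tau^2$ and $\epsilon,\delta\in(0,1)$. There is an algorithm whose output satisfies, for every $V$,*

$$\Pr\big(|\hat J-J|\le\epsilon J\big)\ge1-\frac1n,$$

*and whose expected running time is*

$$O\Big(dn^\delta\Big(1+\frac{n^\rho}J\Big)\big(n+n^{1-\nu}J_\sigma\big)\Big).$$

*In particular, the expected time is $O(dn^\delta(n+n^{1+\rho}/J))$ if $J_\sigma\le n^\nu$.*

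#### 5.2.2 *Guarantees on the running time for all inputs*

For $\rho\le\nu$, define

$$\gamma=\min\{\rho,\nu-\rho\},\qquad N(M)=\min\big\{n,\ (n^2/M)^{1/(2-\rho)}\big\},$$

with $N(0)=n$. The proof of the next theorem is in Appendix A.4.

THEOREM 2. *In the setting of Theorem 1, suppose that $\rho\le\nu$. There is an algorithm that, for every $V$, has the following properties with probability at least $1-1/n$.*

1. *Its running time is $O\big(dn^\delta\max\{n^{1+\rho}/J,\ (n^2/J)^{1/(2-\rho)}\}\big)$.*
2. *$(1-\epsilon)J\le\hat J\le\max\{(1+\epsilon)J,\ J_\sigma\}$.*
3. *If $J_\sigma\le N(J)^\gamma J$, then $|\hat J-J|\le\epsilon J$.*

For $J\ge n^\rho$, the running time is that of the benchmark (2) with $\rho_1$ replaced by the smaller exponent $\rho$. For $J\le n$ we have $N(J)\ge\sqrt n$, so part 3 allows $J_\sigma/J$ to be as large as $n^{\gamma/2}$. For $J\ge n$, uniform sampling can be run alongside, giving relative error $\epsilon$ in almost-linear time with no condition on $J_\sigma$.

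## 6. CONCLUSION

Crediting collisions to components lets an estimator use a factor $J$ fewer hash tables, down to $n^\delta$ tables. This extends $1\pm\epsilon$ estimation on an almost-linear budget from $J=\Omega(n\log n)$ to $J\ge n^\rho$, under an explicit bound on $J_\sigma$.

The results are asymptotic, concern self-joins and fixed $\epsilon$, and have large hidden constants. When $\sigma>0$ and $J=n^{o(1)}$, our exponent $1+\rho$ is somewhat above that of [3]. Closing this gap, and treating $\sigma\ge\tau^2$, remain open. Appendix B discusses limits on further improvement.

# APPENDIX

## A. PROOFS

We write $E[Z;A]$ for $E[Z\mathbf 1_A]$. Norms of functions are taken with respect to the standard Gaussian measure. We use three classical results.

**Hypercontractivity** (Nelson; see [17, Chapter 11]). Let $T_rf(g)=E_{g'}f(rg+\sqrt{1-r^2}\,g')$, with $g'$ standard Gaussian. For $p>1$ and $r\in[0,1]$, $\|T_rf\|_p\le\|f\|_{1+r^2(p-1)}$.

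**Gaussian comparison** [12, 13]. Let $X,X'$ be centered Gaussian vectors in $\mathbb R^m$ with unit variances. Let $F:\{0,1\}^m\to\mathbb R$, and let $\Delta_i$ be the difference operator in coordinate $i$. Suppose that $(EX_iX_j-EX'_iX'_j)\,\Delta_i\Delta_jF\ge0$ everywhere, for all $i\ne j$. Then, for every $\theta$,

$$EF\big((\mathbf 1[X_i\ge\theta])_i\big)\ge EF\big((\mathbf 1[X'_i\ge\theta])_i\big).$$

This is the usual statement with mixed partial derivatives, applied to the multilinear extension of $F$ and smooth increasing approximations of the indicators.

**The von Bahr–Esseen inequality** [6]. For independent centered $Z_i$ and $1\le p\le2$, $E|\sum Z_i|^p\le2\sum E|Z_i|^p$.

### A.1 Caps and Perturbed Filters

A *cap* is a set $\{x:x\cdot z\ge\tau\}$, where $z$ is any unit vector. Let $b(S)$ be the largest number of members of $S$ in one cap. The first lemma explains why links are defined just below $\tau^2$.

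LEMMA 1. *Any $m\ge2/\eta$ unit vectors in a cap contain at least $\eta m^2/4$ links. In particular, one of them is linked to at least $\eta m/2$ others.*

PROOF. If there are $\ell$ links, then $\tau^2m^2\le\|\sum v\|^2\le m+2\ell+\lambda m^2$. Hence $2\ell\ge\eta m^2-m\ge\eta m^2/2$. □

Put $r=(1-\eta)/(1+\eta)$ and $T=T_r$. Say that $v$ *survives* a standard Gaussian vector $g'$ if $g'\cdot v\ge t\sqrt\eta$. Since $r+\sqrt{(1-r^2)\eta}=1$,

$$\text{every surviving member of }S(g)\text{ belongs to }S(rg+\sqrt{1-r^2}\,g'). \tag{7}$$

Let $\kappa=n^{-a\eta-o(1)}$ be the survival probability of a unit vector, and let $D=\lceil4/\kappa^2\rceil$. Both $1/\kappa$ and $D$ are $\lesssim1$.

LEMMA 2. *Let $0\le s<1$, and let $P$ be a distribution on pairs of similarity at least $s$. Suppose that, with probability at least $1/2$ over $D$ independent draws from $P$, any two vectors from different draws have similarity less than $s$. Let $z(g')$ be the $P$-mass of the pairs in which both vectors survive. Then $E\sqrt z\ge\kappa/4$.*

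PROOF. Let $Z$ be the fraction of the $D$ draws in which both vectors survive. For fixed $g'$, the mean of $Z$ is $z$, so $\sqrt z\ge E[\sqrt Z\mid g']$. It suffices to prove $E_{g'}\sqrt Z\ge\kappa/2$ for each sequence of draws with the stated property.

View $\sqrt Z$ as a function of the $2D$ survival indicators. Its mixed difference is nonnegative for two indicators of the same draw. By concavity, it is nonpositive for indicators of different draws. The corresponding correlations are at least $s$ and less than $s$, respectively. By Gaussian comparison, $E\sqrt Z$ does not increase if all correlations are replaced by $s$.

The new Gaussian variables can be written as $\sqrt s\,\xi+\sqrt{1-s}\,\xi_i$ with independent standard normals $\xi,\xi_i$. Given $\xi$, the indicators are independent with a common mean $\psi>0$, and $E\psi=\kappa$. So $DZ$ is conditionally binomial with parameters $(D,\psi^2)$, and

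$$E\big[|\sqrt Z-\psi|\ \big|\ \xi\big]\le E\big[|Z-\psi^2|\ \big|\ \xi\big]/\psi\le D^{-1/2}\le\kappa/2.$$

Thus $E\sqrt Z\ge\kappa/2$. □

The next lemma says that a function which withstands the perturbation this well cannot put its second moment on a set of measure much less than $n^{-a}$.

LEMMA 3. *Let $\varphi\ge0$ be bounded, let $m>0$, and put $m^*=8m/\kappa$. Suppose that $T\varphi\ge\kappa\varphi/4$ wherever $\varphi>m^*$, and that $\Pr[\varphi>m]\le n^{-a-\eta}$. Then*

$$E[\varphi^2;\varphi>m^*]\le n^{-\eta^2+o(1)}\,E[\varphi^2;\varphi>m].$$

PROOF. Let $f=\varphi\mathbf 1[\varphi>m]$, so that $f\ge\varphi-m$. Wherever $\varphi>m^*$, we have $f=\varphi$ and $Tf\ge\kappa\varphi/4-m\ge\kappa\varphi/8$. By hypercontractivity and Hölder's inequality,

$$\frac\kappa8E[\varphi^2;\varphi>m^*]\le E[f\,Tf]=\|T_{\sqrt r}f\|_2^2\le\|f\|_{1+r}^2\le\Pr[\varphi>m]^{\frac{1-r}{1+r}}\,Ef^2.$$

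The last exponent equals $\eta$, and $(8/\kappa)\,n^{-a\eta-\eta^2}=n^{-\eta^2+o(1)}$. □

### A.2 Hitting Components

We apply Lemma 3 first within one component and then across components.

LEMMA 4. *Every component $C$ satisfies $\pi_C\gtrsim n^{-a}\min\{1,e(C)n^{-\rho}\}$. If $b(C)\ge n^\rho$, then $\pi_C\gtrsim n^{-a}$.*

PROOF. Write $S=S(g)\cap C$ and define

$$\varphi(g)=\max\{\sqrt{e(S)},\ 2D\,b(S)\}.$$

This quantity is monotone in $S$. We claim that $T\varphi\ge\kappa\varphi/4$ everywhere.

Suppose first that $\varphi(g)=2Db(S)$. A fullest cap retains $\kappa b(S)$ survivors in expectation, so (7) gives $T\varphi(g)\ge\kappa\varphi(g)$.

Otherwise $e(S)>4D^2b(S)^2$. Let $P$ be uniform on the true pairs of $S$. For a given pair $\{u,v\}$, at most $2b(S)$ members of $S$ have similarity at least $\tau$ to $u$ or $v$, counting $u$ and $v$ themselves. Each of them is in at most $b(S)$ true pairs of $S$. So another draw contains such a vector with probability at most $2b(S)^2/e(S)<1/(2D^2)$. A union bound over pairs of draws verifies the hypothesis of Lemma 2 with $s=\tau$. By (7), $T\varphi(g)\ge\sqrt{e(S)}\,E\sqrt z\ge\kappa\varphi(g)/4$. This proves the claim.

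If $\pi_C\ge n^{-a-\eta}$, both conclusions hold, so assume otherwise. Take $m=4D/\eta$. If $\varphi(g)>m$, then $e(S)>0$ or $b(S)>2/\eta$. In either case $g$ hits $C$, using Lemma 1 in the second. Let $A$ be the event that $g$ hits $C$. For large $n$, Lemma 3 gives

$$E[\varphi^2;A]\le(m^*)^2\pi_C+\tfrac12E[\varphi^2;A].$$

Since $m^*\lesssim1$, we get $\pi_C\gtrsim E[\varphi^2;A]$.

Now $e(S)\le\varphi^2\mathbf 1_A$, so (5) gives $E[\varphi^2;A]\gtrsim e(C)n^{-a-\rho}$. This proves the first conclusion. For the second, fix a cap that contains at least $n^\rho$ members of $C$. By Lemma 1, these members form at least $\eta n^{2\rho}/4$ links. The number of those links inside $S$ is at most $b(S)^2\mathbf 1_A\le\varphi^2\mathbf 1_A$. By (5), its expectation is $\gtrsim n^{-a}$. □

LEMMA 5. *Suppose $J\ge1$. Let $w_C=e(C)/\pi_C$ if $e(C)\ge1$ and $w_C=0$ otherwise, and let $Y(g)=\sum_Cw_C\mathbf 1[g\text{ hits }C]$. Then $EY=J$, and $E[Y;Y>H]=o(J)$ for some $H\lesssim n^a\max\{J,n^\rho\}$.*

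PROOF. The mean is $\sum_Ce(C)=J$. Let $w$ be the largest of $n^{a+\eta}J$ and the weights $w_C$. By Lemma 4, $w\lesssim n^a\max\{J,n^\rho\}$. Take $\varphi=\sqrt Y$ and $m=D\sqrt w$. Markov's inequality gives $\Pr[\varphi>m]\le J/w\le n^{-a-\eta}$.

Fix $g$ with $\varphi(g)>m$. For each component $C$ that is hit, choose one link in $S(g)\cap C$ and give it mass $w_C/Y(g)<1/D^2$. With probability at least $1/2$, $D$ independent draws come from distinct components. Vectors in distinct components have similarity less than $\lambda$, so Lemma 2 applies with $s=\lambda$. By (7), the value of $Y$ at the perturbed filter is at least $zY(g)$. Therefore $T\varphi(g)\ge\kappa\varphi(g)/4$. Lemma 3 gives the result with $H=(m^*)^2$. □

### A.3 Proof of Theorem 1

The filters of one table are dependent. We first show that they nevertheless average bounded functions well. We then bound the cost of searching the buckets, and finally combine the lemmas.

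LEMMA 6. *Let $Y(g)=\sum_Cw_C\mathbf 1[g\text{ hits }C]$ with arbitrary weights $w_C\ge0$. Let $\mu>0$ and $1\le R\le n$. Suppose that $EY\le\mu$ and that $E[Y;Y>H]=o(\mu)$ for some $H\lesssim n^aR\mu$. Give each bucket the score $\sum_Cw_C\mathbf 1[\text{the bucket contains a link of }C]$. If $c_0$ is large enough in terms of the constant in $\lesssim$, then the average score over all buckets of $L\ge n^{c_0\eta}R$ independent tables is within $\epsilon\mu$ of $EY$ with probability $1-o(1)$.*

PROOF. Enlarge $H$ if necessary so that $h=H/\mu\ge n^a$. Let $f=Y\mathbf 1[Y\le H]/\mu$. Then $0\le f\le h$ and $Ef\le1$.

Apply (6) to one link of each component hit by $g_i$. This shows that the score of bucket $i$ differs from $Y(g_i)$ by $o(\mu)$ in expected absolute value. Also $E|Y-\mu f|=o(\mu)$. By Markov's inequality, it suffices to show that the average of $f(g_i)$ differs from $Ef$ by $o(1)$ in probability.

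Let $p=1+\eta$. Write the Hoeffding decomposition [11]

$$f\big(k^{-1/2}(x_1+\dots+x_k)\big)=\sum_{I\subseteq[k]}f_I(x_I),\qquad f_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}E[f\mid x_{I'}].$$

Here $f_\emptyset=Ef$, and $f_I$ has mean zero in each of its arguments when the others are fixed. Let $s=|I|/k$. The variable $E[f\mid x_I]$ has the distribution of $T_{\sqrt s}f$. Jensen's inequality and hypercontractivity give

$$\|f_I\|_p\le2^k\|T_{\sqrt s}f\|_p\le2^k\|f\|_{1+s\eta}\le2^kh^{s\eta}.$$

For $I\ne\emptyset$, let $U_I$ be the average of $f_I$ over the $B^{|I|}$ tuples of one table. Apply the von Bahr–Esseen inequality once for each list in $I$, conditioning on the other lists. Each application contributes a factor $2B^{-\eta}$. Hence

$$E|U_I|^p\le2^kB^{-\eta|I|}\|f_I\|_p^p=O\big((h^p/n^a)^{s\eta}\big)=O\big((h^p/n^a)^\eta\big),$$

with constants depending only on $k$. The error of one table is $\sum_{I\ne\emptyset}U_I$, so it satisfies the same bound. One more application, across tables, shows that the error of the overall average has $p$-th moment $O((h^p/(n^aL))^\eta)$.

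Since $h\lesssim n^aR$ and $R\le n$, we have $h^p/n^a\lesssim R$. For large $c_0$, the moment is therefore $O(n^{-\eta^2})=o(1)$. □

LEMMA 7. *Listing the links in all buckets of one table takes expected time $\lesssim d(n+n^{1-\nu}J_\sigma)$.*

PROOF. Let $p=1+\rho'\le2$. By Section 4.1, a bucket $S$ costs

$$\lesssim d\Big(|S|^p+n^{\rho'}\sum_{v\in S}\deg_\sigma(v)\Big).$$

Let $V_0=\{v:\deg_\sigma(v)=0\}$. Then $|S|^p\le2|S\cap V_0|^p+2n^{\rho'}\sum_{v\in S}\deg_\sigma(v)$. Each vector lies in at most $B^kn^{-a}=O(1)$ buckets in expectation. So the degree terms contribute $\lesssim dn^{\rho'}J_\sigma$. This is $\lesssim dn^{1-\nu}J_\sigma$ by (4), because $\rho'=y/(2-y)+O(\eta)$.

It remains to show that $B^kE|S(g)\cap V_0|^p\lesssim n$. The $p$-th power of a sum of indicators has nonnegative mixed differences, and all similarities in $V_0$ are below $\sigma$. By Gaussian comparison, we may replace the variables $g\cdot v$ by $n$ variables $\sqrt\sigma\,\xi+\sqrt{1-\sigma}\,\xi_v$. Given $\xi$, the count $Z$ is binomial with parameters $(n,\psi)$ for some $\psi=\psi(\xi)$. By concavity of $x^{p-1}$,

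$$E[Z^p\mid\xi]=n\psi\,E\big(1+\mathrm{Bin}(n-1,\psi)\big)^{p-1}\le n\psi+(n\psi)^p.$$

We have $E\psi\le n^{-a}$. For $\theta>0$, the Chernoff bound gives $\psi\le\exp(-\theta t+\theta\sqrt\sigma\,\xi+\theta^2(1-\sigma)/2)$. Taking $\theta=t/(1+\rho'\sigma)$ yields

$$E\psi^p\le\exp\Big(-\frac{p\,t^2}{2(1+\rho'\sigma)}\Big)=n^{-2a/(1+\lambda)},$$

since $p/(1+\rho'\sigma)=2/(1+\lambda)$. Thus $B^kEZ^p=O(n+n^{1+\rho'-a(1-\lambda)/(1+\lambda)})$. This is $\lesssim n$ because $a(1-\lambda)/(1+\lambda)=\rho'+O(\eta)$. □

LEMMA 8. *For $|V|\le n$, $M\ge1$ and any fixed $\epsilon\in(0,1)$, the procedure Estimate has the following properties.*

1. *With probability $1-o(1)$, $|X-J|\le\epsilon\max\{J,M\}$.*
2. *Its expected time is $\lesssim d(1+n^\rho/M)(n+n^{1-\nu}J_\sigma)$.*
3. *Any fixed component $C$ with $b(C)\ge n^\rho$ is fully explored with probability $1-o(1)$.*

PROOF. The expected number of nonempty buckets is $O(nL)$. So, for small $\eta$, all searches are correct with probability $1-o(1)$.

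For part 1, the case $J=0$ is immediate. Otherwise, let $C$ have $e(C)\ge1$. Lemma 4 gives $1\lesssim n^{a+\rho}\pi_C$. Apply Lemma 6 with weight 1 on $C$ alone, $\mu=\pi_C$, $H=1$ and $R=n^\rho$. After taking medians, all the estimates of Step 5 satisfy $|\hat\pi_C-\pi_C|\le\epsilon\pi_C/4$ with probability $1-o(1)$.

Let $X^*$ be the output with each $\hat\pi_C$ replaced by $\pi_C$. It is the average bucket score for the weights of Lemma 5. Take $\mu=\max\{J,M\}$ and $R=1+n^\rho/M$, so that $\max\{J,n^\rho\}\le R\mu$. Lemmas 5 and 6 give $|X^*-J|\le\epsilon\mu/4$ with probability $1-o(1)$. Together with $|X-X^*|\le\epsilon X^*/3$, this proves part 1.

For part 2, Steps 1 and 2 cost $\lesssim dL(n+n^{1-\nu}J_\sigma)$ by Lemma 7. Step 3 builds Structure B in time $\lesssim dn$. It queries only vectors with $\deg_\sigma(v)\ge1$, at total cost $\lesssim dn^{1-\nu}J_\sigma$. Step 4 processes links that have already been listed. In Step 5 the links of $C$ are known, and we compare the bucket lists of the two ends of each link. One table on $C$ thus costs $\lesssim d$ per link. The total is $\lesssim dn^\rho J_\sigma\le dn^{1-\nu}J_\sigma$, by (4).

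For part 3, Lemma 4 gives $1\lesssim n^a\pi_C$. Apply Lemma 6 with weight 1 on $C$ alone, $\mu=\pi_C$ and $H=R=1$. With probability $1-o(1)$ the average score is positive, so some bucket contains a link of $C$. □

We now prove Theorem 1. Inputs of bounded size are handled by brute force. Start with $M=n^2$. In each round, let $X$ be the median of $O(\log n)$ independent calls to *Estimate*. If $X\ge M/4$, return $X$. Otherwise halve $M$, and return 0 if $M<1$.

We maintain the invariant $J\le M$. Given the invariant, Lemma 8 shows that $|X-J|\le\epsilon M/8$ with probability at least $1-n^{-10}$. If $X\ge M/4$, then $J\ge M/8$, and so $|X-J|\le\epsilon J$. If $X<M/4$, then $J\le M/2$, and the invariant persists. If $M$ falls below 1, then $J=0$.

There are $O(\log n)$ rounds. Unless a round fails, each has $M\ge\max\{J,1\}$, and part 2 of Lemma 8 gives the stated time once $\eta$ is small enough in terms of $\delta$. Every round has expected cost $O(dn^5)$, so rounds after a failure contribute negligibly. □

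### A.4 Proof of Theorem 2

Let $K$ be a sufficiently large constant depending on $\tau,\sigma,\eta,\epsilon$. We may assume $n\ge K$. For a guess $1\le M\le n^2$, put

$$N=N(M),\quad q=\min\{1,KN/n\},\quad n'=\lceil100qn\rceil,\quad M'=q^2M,\quad Q=100M'N^\gamma.$$

The procedure *Test*$(M)$ forms $V'$ by keeping each vector independently with probability $q$, skipping over the others without reading them. It runs *Estimate*$(V',n',M')$ and returns $X/q^2$. It *aborts* as soon as one of the following happens:

- more than $n'$ vectors are sampled;
- more than $Q$ distinct links are found;
- the time spent in *Estimate* exceeds 100 times the bound in part 2 of Lemma 8, evaluated at $n'$, $M'$ and $J_\sigma=Q$.

If $M\le n^\rho$, then $N=n$, $q=1$ and $M'=M$. If $M>n^\rho$, then $(N/n)^2M=N^\rho$, so $N^\rho\le M'\le K^2N^\rho$. The upper bound is attained when $q<1$. In both cases $n'=\Theta(N)$ and $Q=O(N^{\rho+\gamma})=O(N^\nu)$. So *Test* always takes time

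$$\lesssim dN(1+N^\rho/M')=O\big(d\max\{n^{1+\rho}/M,\ (n^2/M)^{1/(2-\rho)}\}\big). \tag{8}$$

Since $n'\ge K$, the $o(1)$ terms of Lemma 8 are at most $1/100$ for large $K$.

LEMMA 9. *(a) If $J_\sigma\le MN^\gamma$, then Test aborts with probability at most $1/10$. (b) If $J\le M$, then the probability that Test finishes with error greater than $\epsilon M$ is at most $1/10$.*

PROOF. (a) The expected number of pairs of $V'$ with similarity at least $\sigma$ is $q^2J_\sigma\le Q/100$. These pairs include all links. Apply Markov's inequality to this number, to $|V'|$, and to the running time when both are within their limits. The abort probability is at most $3/100$.

(b) Let $J'=e(V')$. Suppose that

$$|J'/q^2-J|\le\epsilon M/2. \tag{9}$$

Then $J'\le2M'$. By part 1 of Lemma 8 with accuracy $\epsilon/4$, the conditional probability of finishing with error greater than $\epsilon M$ is at most $1/100$. If $q=1$, then (9) always holds. So assume that $q<1$, which gives $M'=K^2N^\rho$.

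Let $\Delta$ be the largest degree in the graph of true pairs on $V$, and let $c_1=\epsilon^2/1600$.

*Case 1: $q\Delta\le c_1M'$.* Disjoint pairs are sampled independently, and the squared degrees sum to at most $2\Delta J$. Hence

$$\mathrm{Var}(J'/q^2)\le J/q^2+2\Delta J/q\le M^2(1/M'+2c_1).$$

By Chebyshev's inequality, (9) fails with probability at most $1/100$ for large $K$.

*Case 2: $q\Delta>c_1M'$.* The neighbors of a vector of degree $\Delta$ lie in one cap. For large $K$, at least $c_1M'/2\ge2/\eta$ of them are sampled, with probability at least $99/100$. By Lemma 1, some component $C$ of $V'$ then has $b(C)\ge c_2M'$, where $c_2=\eta c_1/4$. For large $K$,

$$b(C)\ge c_2K^2N^\rho\ge(101KN)^\rho\ge(n')^\rho.$$

By Lemma 1 again, the number of links in $C$ is at least

$$\eta(c_2M')^2/4=(\eta c_2^2K^2/4)\,N^\rho M'>Q,$$

where we used $\gamma\le\rho$. By part 3 of Lemma 8, an uninterrupted run explores $C$ with probability at least $99/100$. So *Test* aborts with probability at least $98/100$. □

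We now prove Theorem 2. Use the halving search of Appendix A.3 with $O(\log n)$ calls to *Test* per round, each with accuracy $\epsilon/8$. If at least half of the calls abort, return $M$. Otherwise let $X$ be the median of the finished calls and proceed as before.

Assume the invariant $J\le M$. By Lemma 9 and a Chernoff bound, the following two statements hold with probability at least $1-n^{-10}$.

- Fewer than a quarter of the calls finish with error greater than $\epsilon M/8$.
- If $J_\sigma\le MN(M)^\gamma$, fewer than half of the calls abort.

Suppose that they hold in every round. If fewer than half of the calls abort, then $|X-J|\le\epsilon M/8$. As before, the search either returns $(1\pm\epsilon)J$ or preserves the invariant. If at least half abort, then

$$J\le\hat J=M\le MN(M)^\gamma<J_\sigma.$$

This proves part 2. The function $MN(M)^\gamma$ is nondecreasing because $\gamma\le2-\rho$. So the second outcome implies $J_\sigma>JN(J)^\gamma$, which proves part 3. Finally, the bound (8) is nonincreasing in $M$, and every round has $M\ge\max\{J,1\}$. Taking $\eta$ small enough proves part 1. □

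## B. ADDITIONAL DISCUSSION

### B.1 The Condition $\sigma<\tau^2$

If $\tau^2<\sigma\le\tau$, the guarantee in part 2 of Theorem 2 requires reading $\Omega(n)$ vectors, even when $J=n-1$. To see this, take the vectors $\tau e_0+\sqrt{1-\tau^2}\,e_i$ for $1\le i<n$, whose mutual similarity is $\tau^2$. Insert one more vector, either $e_0$ or $e_n$, at a random position. In the first case $J=n-1$, and the estimate must be positive. In the second case $J_\sigma=0$, and the estimate must be 0. The two inputs differ at a single unknown position. Thus $\tau^2$ is the boundary for sublinear-time estimation.

### B.2 The Dependence on $J$

As $\sigma\to0$, our exponent tends to $\rho_0=(1-\tau)/(1+\tau)$. A standard calculation, in the spirit of [10, 16], shows that both terms in Theorem 2 then match the cost of seeing a single planted pair with data-independent buckets.

Take $n$ uniformly random sign vectors, and plant $J\le n/2$ disjoint pairs with coordinatewise correlation $\tau$ at random positions. Consider a scheme that reads $m$ vectors at fixed positions and places them in buckets. The buckets are fixed subsets of the cube, with measures $\mu_i$. Charge the scheme

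$$W=m+\sum_i\big(m\mu_i+(m\mu_i)^2\big).$$

By small-set expansion [17, Chapter 9], a planted pair lies in bucket $i$ with probability at most $\mu_i^{1+\rho_0}$. Since $x^{1+\rho_0}\le x+x^2$, the expected number of collisions of planted pairs is at most

$$J(m/n)^2\sum_i\mu_i^{1+\rho_0}\le JWm^{1-\rho_0}/n^2.$$

Because $m\le\min\{n,W\}$, a collision occurs with constant probability only if

$$W=\Omega\big(\max\{n^{1+\rho_0}/J,\ (n^2/J)^{1/(2-\rho_0)}\}\big).$$

This bound concerns only such bucketing schemes. It does not rule out faster algorithms of other kinds.
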